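# A Short Proof of Weak Convergence for the Consistent Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the split common fixed point problem, a point has to be fixed by finitely many operators on a real Hilbert space, and its image under a bounded linear map by finitely many others. Cegielski proved that a block-iterative method converges weakly to a solution, provided that one exists, the operators are quasi-nonexpansive and satisfy the demi-closedness principle, the control is intermittent, and the weights and relaxation parameters are suitably bounded. We give a short self-contained proof. All the one-step estimates come from substituting three points into one quadratic identity, and the classical cluster point argument finishes the proof. The common fixed point problem and its split version are treated at once, without lemmas on cutters, convex combinations or Landweber operators.

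## 1 Introduction

The split feasibility problem goes back to Censor and Elfving [1], and its best known solver is the $CQ$-method of Byrne [2]. Censor and Segal [3] replaced the two convex sets of that problem by common fixed point sets, which led to the split common fixed point problem (SCFPP). Methods for the SCFPP were analyzed, among others, by Moudafi [4] and by Wang and Xu [5].

Cegielski [6] brought these methods into one block-iterative scheme. For consistent problems with quasi-nonexpansive operators satisfying the demi-closedness principle, he proved weak convergence under intermittent control and suitable bounds on the parameters. He did this first for the common fixed point problem [6, Theorem 5.1] and then for the SCFPP [6, Corollary 5.1].

We prove both results, at full strength, by one argument. The new iterate minimizes a quadratic function of the kind used by Daubechies, Defrise and De Mol [7] for linear inverse problems. Evaluating this function at a solution, at the new iterate and at the old iterate gives every one-step estimate that is needed. The remaining two steps are classical [8, 9], and we write them out in full.

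Section 2 contains the definitions. In Sect. 3 we describe the methods and the earlier proofs. The convergence theorem is proved in Sect. 4, and two examples follow in Sect. 5.

## 2 Preliminaries

All Hilbert spaces are real, and $\rightharpoonup$ denotes weak convergence. An operator $S:\mathcal H\to\mathcal H$ with $\operatorname{Fix}S\neq\emptyset$ is *quasi-nonexpansive* (QNE) if

$$\|Sx-z\|\le\|x-z\|\quad\text{for all }x\in\mathcal H,\ z\in\operatorname{Fix}S. \tag{1}$$

It satisfies the *demi-closedness* (DC) *principle* if

$$y^k\rightharpoonup y\ \text{ and }\ Sy^k-y^k\to0\quad\Longrightarrow\quad y\in\operatorname{Fix}S. \tag{2}$$

We use two textbook facts. A bounded linear operator preserves weak convergence. A bounded sequence in a Hilbert space has a weak cluster point (the weak limit of a subsequence), and it converges weakly if it has only one.

## 3 The Problem, the Methods and Earlier Proofs

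Let $U_1,\dots,U_m$ be operators on $\mathcal H$. The block-iterative method for finding a common fixed point is

$$x^{k+1}=x^k+\mu_k\Big(\sum_{i=1}^m\omega_i^kU_ix^k-x^k\Big),\qquad \omega_i^k\ge0,\quad\sum_{i=1}^m\omega_i^k=1. \tag{3}$$

In the SCFPP we are given operators $U_1,\dots,U_p$ on $\mathcal H_1$, operators $T_1,\dots,T_r$ on $\mathcal H_2$ and a nonzero bounded linear operator $A:\mathcal H_1\to\mathcal H_2$. The task is to

$$\text{find }x\in\bigcap_{i=1}^p\operatorname{Fix}U_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^r\operatorname{Fix}T_j. \tag{4}$$

The method of [6] for this problem is

$$x^{k+1}=x^k+\lambda_k\Big(\sum_{i=1}^p\nu_i^k(U_ix^k-x^k)+\sum_{j=1}^r\frac{\mu_j^k}{\|A\|^2}A^*(T_jAx^k-Ax^k)\Big), \tag{5}$$

where $\nu_i^k,\mu_j^k\ge0$ and $\sum_i\nu_i^k+\sum_j\mu_j^k=1$.

For (3), the proof in [6] first passes to the cutters $\frac12(U_i+\mathrm{Id})$. It quotes an estimate for their relaxed convex combinations [10, Theorem 4.8.2], applies the convexity of $\|\cdot\|^2$, and iterates the resulting inequalities over a window of the control. Method (5) is then reduced to (3) by [6, Lemma 4.1]. This lemma identifies the fixed points of the Landweber operator $\mathrm{Id}+\|A\|^{-2}A^*(T-\mathrm{Id})A$ and shows that it inherits (1) and (2) from $T$.

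Earlier block-iterative convergence theorems are due to Bauschke and Borwein [8, Theorem 3.20] and to Combettes [11]. Later, Cegielski, Reich and Zalas [12, Theorem 6.2] treated intermittent controls by a calculus of weakly regular sequences of operators. Mirzapour, Cegielski and Elfving [13, Theorem 2.1] combined that calculus with Landweber operators to handle split problems.

The closest direct arguments known to us are the following. Kolobov, Reich and Zalas [14, Lemma 2.7 and Theorem 4.1] treat a block-iterative method without a linear operator. For the one-step estimate they rewrite the assumption on the operators as an inner product inequality, expand the squared distance and use convexity twice. Moudafi [4] estimates the residual in the image space directly when $p=r=1$. Wang and Cui [15] simplified the convergence proof for a cyclic method.

## 4 Convergence Results

It shortens the notation to give each constraint its own linear operator, as in problems with multiple output sets [16]. For $i\in L:=\{1,\dots,m\}$, let $A_i:\mathcal H\to\mathcal G_i$ be a bounded linear operator between Hilbert spaces, and let $S_i:\mathcal G_i\to\mathcal G_i$. Put

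$$F:=\{z\in\mathcal H: A_iz\in\operatorname{Fix}S_i\text{ for all }i\in L\}$$

and consider the iteration

$$x^{k+1}=x^k+\sum_{i\in L}a_i^kA_i^*(S_iA_ix^k-A_ix^k),\qquad a_i^k\ge0. \tag{6}$$

**Definition 4.1** (cf. [8, Definition 3.18]) A sequence of subsets $L_k\subseteq L$ is *intermittent* if there is an integer $s\ge1$ such that $L_n\cup\dots\cup L_{n+s-1}=L$ for all $n\ge0$.

**Theorem 4.1** *Let each $S_i$ be QNE and satisfy the DC principle, and let $F\ne\emptyset$. Suppose that there are $\varepsilon,\eta>0$ such that*

(a) *$\sum_{i\in L}a_i^k\|A_iv\|^2\le(1-\varepsilon)\|v\|^2$ for all $v\in\mathcal H$ and $k\ge0$;*

(b) *the sets $\{i\in L:a_i^k\ge\eta\}$, $k\ge0$, form an intermittent sequence.*

*Then, for every $x^0\in\mathcal H$, the sequence generated by* (6) *converges weakly to a point of $F$.*

*Proof* **Step 1.** For each $k$ there is a number $c_k$ such that, for all $u\in\mathcal H$,

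$$\|u-x^k\|^2+\sum_{i\in L}a_i^k\Big(\|A_iu-S_iA_ix^k\|^2-\|A_iu-A_ix^k\|^2\Big)=\|u-x^{k+1}\|^2+c_k. \tag{7}$$

Indeed, up to terms independent of $u$, the $i$th bracket equals $-2\langle u,A_i^*(S_iA_ix^k-A_ix^k)\rangle$. By (6), both sides of (7) are therefore $\|u\|^2-2\langle u,x^{k+1}\rangle$ plus a constant. We substitute three points.

- For $u=z\in F$, every bracket is nonpositive by (1), so $\|z-x^{k+1}\|^2+c_k\le\|z-x^k\|^2$.
- For $u=x^{k+1}$, dropping the first term of each bracket and using (a) gives $c_k\ge\varepsilon\|x^{k+1}-x^k\|^2$.
- For $u=x^k$, we get $\sum_{i}a_i^k\|S_iA_ix^k-A_ix^k\|^2=\|x^{k+1}-x^k\|^2+c_k$.

By the first two relations, $\|x^k-z\|^2$ decreases to a limit $\ell(z)$ for every $z\in F$. In particular, $\{x^k\}$ is bounded and $c_k\to0$. The last two relations now give

$$x^{k+1}-x^k\to0\qquad\text{and}\qquad a_i^k\|S_iA_ix^k-A_ix^k\|^2\to0,\quad i\in L. \tag{8}$$

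**Step 2.** Let $x^{n_j}\rightharpoonup x^*$ be any weakly convergent subsequence, and fix $i\in L$. By (b), there are $k_j\in\{n_j,\dots,n_j+s-1\}$ with $a_i^{k_j}\ge\eta$. Since $x^{k_j}$ is fewer than $s$ steps away from $x^{n_j}$, (8) yields $x^{k_j}-x^{n_j}\to0$, and hence $A_ix^{k_j}\rightharpoonup A_ix^*$. It also yields $S_iA_ix^{k_j}-A_ix^{k_j}\to0$. By (2), $A_ix^*\in\operatorname{Fix}S_i$. As $i$ was arbitrary, $x^*\in F$.

**Step 3.** For $z\in F$, expand $\|(x^{n_j}-x^*)+(x^*-z)\|^2$ and let $j\to\infty$. The cross term tends to zero, so

$$\ell(z)=\ell(x^*)+\|x^*-z\|^2.$$

Thus $x^*$ is the unique minimizer of $\ell$ on $F$, whichever subsequence was chosen. The bounded sequence $\{x^k\}$ has only one weak cluster point, so $x^k\rightharpoonup x^*$. $\square$

*Remark 4.1* Step 2 is the usual argument for intermittent controls (see [8] and the proof of [6, Theorem 5.1]), and Step 3 is Opial's [9]. We claim no novelty for either. The left side of (7) is the surrogate functional of [7] with the data replaced by $S_iA_ix^k$. Comparing such a model at its minimizer and at a solution is familiar from proximal methods [17]. When all $A_i=\mathrm{Id}$, (7) is the parallel axis identity for a barycenter.

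The simplification lies in using (7) for the present theorem. Assumptions (1) and (a) enter exactly as they are stated, so no inner product characterization, convexity estimate or Cauchy–Schwarz inequality is needed. Moreover, (8) controls the residuals in the spaces $\mathcal G_i$, where (2) is assumed. Hence nothing has to be proved about Landweber operators.

The two results of [6] are special cases.

**Corollary 4.1** ([6, Theorem 5.1]) *Let $U_1,\dots,U_m$ be QNE, satisfy the DC principle and have a common fixed point. Let $\varepsilon,\delta>0$. Suppose that $\mu_k\in[\varepsilon,1-\varepsilon]$, that every nonzero weight $\omega_i^k$ is at least $\delta$, and that the sets $\{i:\omega_i^k>0\}$ form an intermittent sequence. Then every sequence generated by* (3) *converges weakly to a point of $\bigcap_i\operatorname{Fix}U_i$.*

*Proof* Take $A_i=\mathrm{Id}$, $S_i=U_i$ and $a_i^k=\mu_k\omega_i^k$. Then (6) is (3). Condition (a) holds because $\sum_ia_i^k=\mu_k\le1-\varepsilon$, and (b) holds with $\eta=\varepsilon\delta$. $\square$

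**Corollary 4.2** ([6, Corollary 5.1]) *Let all $U_i$ and $T_j$ be QNE and satisfy the DC principle, and let* (4) *have a solution. Let $\varepsilon,\delta>0$. Suppose that $\lambda_k\in[\varepsilon,1-\varepsilon]$, that every nonzero weight $\nu_i^k$ or $\mu_j^k$ is at least $\delta$, and that the sets $\{i:\nu_i^k>0\}$ and $\{j:\mu_j^k>0\}$ form intermittent sequences in $\{1,\dots,p\}$ and $\{1,\dots,r\}$, respectively. Then every sequence generated by* (5) *converges weakly to a solution of* (4).

*Proof* Take $m=p+r$ and, for $1\le i\le p$ and $1\le j\le r$,

$$(A_i,S_i,a_i^k)=(\mathrm{Id},U_i,\lambda_k\nu_i^k),\qquad(A_{p+j},S_{p+j},a_{p+j}^k)=(A,T_j,\lambda_k\mu_j^k/\|A\|^2).$$

Then (6) is (5), and $F$ is the solution set of (4). The sum in (a) is at most $\lambda_k\|v\|^2\le(1-\varepsilon)\|v\|^2$. Condition (b) holds with $\eta=\varepsilon\delta\min\{1,\|A\|^{-2}\}$ and the larger of the two window lengths. $\square$

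*Remark 4.2* Unlike the corollaries, Theorem 4.1 allows arbitrarily small positive weights, as long as each index receives a weight of at least $\eta$ once per window. Related weakenings appear in [18, Theorem 3] and [19, Condition 4.5].

## 5 Examples

*Example 5.1* Let $p=r=1$, let $U$ and $T$ be QNE and satisfy the DC principle, and let (4) have a solution. For $\alpha_k,\beta_k\in[\varepsilon,1-\varepsilon]$, consider

$$v^k=u^k+\frac{\beta_k}{\|A\|^2}A^*(TAu^k-Au^k),\qquad u^{k+1}=v^k+\alpha_k(Uv^k-v^k).$$

As observed in [6, Example 6.1], the sequence $u^0,v^0,u^1,v^1,\dots$ has the form (5), with $T$ and $U$ used alternately. By Corollary 4.2, $u^k$ converges weakly to a solution.

Now let $P_C$ and $P_Q$ be the metric projections onto closed convex sets with $C\cap A^{-1}(Q)\ne\emptyset$. The reflections $U=2P_C-\mathrm{Id}$ and $T=2P_Q-\mathrm{Id}$ are nonexpansive, and every nonexpansive operator on a Hilbert space satisfies (2) [9, Lemma 2]. The choice $\alpha_k=\frac12$ and $\beta_k=\frac\lambda2$, with $\lambda\in\,]0,2[$, gives the $CQ$-method [2] in the consistent case.

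*Example 5.2* Let $\mathcal H=\mathbb R^n$, and let $A_i$ select a group of coordinates, where no coordinate belongs to more than $d$ groups. Then $\sum_i\|A_iv\|^2\le d\|v\|^2$. For $\varepsilon\in\,]0,1[$, the weights $a_i^k=(1-\varepsilon)/d$ therefore satisfy (a) and (b), however large $m$ is. Writing (6) in the form (3) with Landweber operators would require $\sum_ia_i^k<1$. The larger steps are of the kind known from component averaging [20].

## 6 Conclusions

We have reproved [6, Theorem 5.1 and Corollary 5.1] under their original assumptions, using only the definitions and two textbook facts on weak convergence. The proof keeps the classical outline: Fejér monotonicity, identification of the weak cluster points, and their uniqueness. Identity (7) replaces the auxiliary estimates for cutters and their convex combinations, and it removes the separate reduction of the split problem.
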